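# When Do Primal and Dual Qualification Replace Compactness for the Sum of Two Monotone Operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximal monotone operators on a real reflexive Banach space $X$. Assume that $0$ is interior to $D(A)-D(B)$ and that $R(A)+R(B)$ has an interior point. These are the qualification conditions for $Ax+Bx\ni f$ and for its Attouch–Théra dual. We determine the spaces in which they always imply a Fredholm alternative, so that $A+B$ is onto as soon as its range is dense. This happens exactly when $X$ and $X^*$ contain no pair of seminormalized weakly null sequences that are equivalent on nonnegative coefficients. The spaces $\ell^p$ with $1<p<\infty$, $p\neq2$, are examples. In every reflexive space that does contain such a pair, including $\ell^2$ and $L^p[0,1]$, we construct two strictly monotone homeomorphisms of $X$ onto $X^*$ whose sum has a dense and meagre range. We apply the method to Hammerstein equations.

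*Keywords:* Attouch–Théra duality, maximal monotone operators, qualification conditions, recession function, Fredholm alternative, Hammerstein equations.

*Mathematics Subject Classification:* 47H05, 47H30, 46B03.

## 1. Introduction

Let $X$ be a real reflexive Banach space and let $A,B:X\rightrightarrows X^*$ be maximal monotone. We study the solvability of
$$Cx:=Ax+Bx\ni f.\tag{1.1}$$
The duality principle of Attouch and Théra [4] transforms (1.1) into either of the equivalent equations
$$A^{-1}y-B^{-1}(f-y)\ni0,\qquad y+BA^{-1}y\ni f.\tag{1.2}$$
Its stated motivation is that the inverses may be better behaved than the original operators.

In [4] the principle is combined with an existence theorem of Attouch, Chbani and Moudafi ([2], [4, Theorem 4.7]). Let $f^C_\infty$ be the support function of the range of a maximal monotone operator $C$ on a Hilbert space. That theorem gives a zero of $C$ under the *compatibility condition*
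$$f^C_\infty\ge0\quad\text{and}\quad\operatorname{Ker}f^C_\infty\ \text{is a subspace},\tag{1.3}$$
together with a *compactness assumption*: if $t_n\to\infty$, $v_n\rightharpoonup v$ and $C(t_nv_n)$ is bounded, then $v_n\to v$. The application in [4] is made in finite dimensions, where this assumption is automatic.

We ask whether a good splitting can take the place of compactness. Call $(A,B)$ *doubly qualified* if
$$(\mathcal Q)\quad 0\in\operatorname{Int}\big(D(A)-D(B)\big),\qquad\qquad(\mathcal Q^*)\quad\operatorname{Int}\big(R(A)+R(B)\big)\neq\emptyset .$$
Condition $(\mathcal Q^*)$ says that the first equation in (1.2) satisfies $(\mathcal Q)$ for at least one $f$. Both conditions hold, for instance, if $A$ is onto and $B$ is everywhere defined.

The answer depends on the space, and we find the exact dividing line (Theorem 3.1). In $\ell^p$ with $1<p<\infty$, $p\ne2$, condition (1.3) alone gives a zero of every doubly qualified sum. In an infinite dimensional Hilbert space and in $L^p[0,1]$ it does not, even when $A$ and $B$ are strictly monotone homeomorphisms. The only obstruction is a pair of weakly null sequences, one in $X$ and one in $X^*$, whose nonnegative combinations have comparable norms. From any such pair of seminormalized sequences we build a counterexample (Theorem 3.2).

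Let us place this among earlier results. The range theorem of Brézis and Haraux [9] and its refinements, such as [12], impose a rectangularity condition on the operators. Other criteria use joint conditions on the two graphs or on their representative functions [7, 15, 17]. In particular, Zălinescu [17] studied the convexity of the vector sum of graphs that appears in [4, Lemma 3.5]. Conditions $(\mathcal Q)$ and $(\mathcal Q^*)$ concern only the two projections of that set.

The linear model for our positive result is Kato's perturbation theorem [13]: $I+KF$ is Fredholm if the bounded linear map $F$ is strictly singular, as it must be between $\ell^p$ and $\ell^{p'}$ for $p\neq 2$. That argument is unavailable for nonlinear monotone maps, since the duality map is a homeomorphism of $\ell^p$ onto $\ell^{p'}$. The model for our negative result is the classical cancellation of two opposite rotations. We know of no earlier characterization of the spaces involved.

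Section 3 contains the characterization and the construction. In Section 4 we treat classical spaces and Hammerstein equations, and we show the limits of the two qualification conditions.

## 2. Preliminaries and notations

Throughout, $X$ is real and reflexive, $1<p<\infty$, and $1/p+1/p'=1$. The domain and range of $C$ are $D(C)$ and $R(C)$, and
$$f^C_\infty(v):=\sup\{\langle c,v\rangle\mid c\in R(C)\}.$$
We use the following facts on monotone operators; see [18] where no other source is given.

**(M1)** If $C$ is maximal monotone, then $\overline{R(C)}$ is convex. If $c_n\in Cx_n$, $x_n\rightharpoonup x$ and $c_n\to c$, then $c\in Cx$.

**(M2)** The sum of two maximal monotone operators satisfying $(\mathcal Q)$ is maximal monotone [3]. So is the sum of a monotone hemicontinuous map on a nonempty closed convex set and the normal cone of that set [14].

**(M3)** There is an equivalent norm for which $X$ and $X^*$ are locally uniformly convex. The derivative $J$ of $\frac12\|\cdot\|^2$ is then a strictly monotone homogeneous homeomorphism of $X$ onto $X^*$, and $J^{-1}$ is the corresponding map for $X^*$. Moreover, $\langle Jy_k-Jy,y_k-y\rangle\to0$ implies $y_k\to y$.

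A sequence is *seminormalized* if its norms are bounded and bounded away from zero. We also need standard facts on sequences; see [1] for basic sequences.

**(S1)** A seminormalized weakly null sequence has a basic subsequence. In a space with an unconditional basis, it has an unconditional one.

**(S2)** A seminormalized basic sequence in $X$ is weakly null and has uniformly bounded coefficient functionals. Every infinite dimensional closed subspace contains such a sequence.

**(S3)** If $(v_n)$ is seminormalized and basic and $\sum\|v_n-v_n'\|<\infty$, then some tail of $(v_n')$ is a basic sequence equivalent to the same tail of $(v_n)$.

**(S4)** Every point in the weak closure of a bounded subset of $X$ is the weak limit of a sequence from that subset.

**Definition 2.1.** Seminormalized weakly null sequences $(v_n)\subset X$ and $(u_n)\subset X^*$ are *twins* if there is $\gamma\geq1$ such that
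$$\gamma^{-1}\Big\|\sum\alpha_nv_n\Big\|\le\Big\|\sum\alpha_nu_n\Big\|\le\gamma\Big\|\sum\alpha_nv_n\Big\|\tag{2.1}$$
for every finitely supported sequence of nonnegative numbers $\alpha_n$. The space $X$ is *twin-free* if no twins exist.

This property is invariant under isomorphisms and under passing from $X$ to $X^*$.

**Definition 2.2.** A subset $E$ of a Banach space is a *Fredholm set* if $\overline E$ is convex, its closed affine hull has finite codimension, and the interior of $\overline E$ relative to that hull is nonempty and contained in $E$.

A linear subspace is a Fredholm set exactly when it is closed and of finite codimension. A dense Fredholm set is the whole space.

**Definition 2.3.** An *escaping sequence* for $C$ is a sequence $(x_n,c_n)$ in its graph such that $(c_n)$ converges in norm, $\|x_n\|\to\infty$, and $x_n/\|x_n\|\rightharpoonup0$.

## 3. The abstract result

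### 3.1. The characterization

**Theorem 3.1.** *For a real reflexive Banach space $X$, the following are equivalent.*

(a) *$X$ is twin-free.*

(b) *For every doubly qualified pair of maximal monotone operators, $R(A+B)$ is a Fredholm set.*

(c) *For every such pair, condition (1.3) for $C=A+B$ implies that $Ax+Bx\ni0$ has a solution.*

(d) *Whenever maximal monotone operators $A,B$ satisfy $(\mathcal Q)$ and $f^{A+B}_\infty=f^A_\infty+f^B_\infty$, one has*
$$\operatorname{Int}R(A+B)=\operatorname{Int}\big(R(A)+R(B)\big).$$

(e) *The sum of any two strictly monotone, positively homogeneous homeomorphisms of $X$ onto $X^*$ is surjective.*

Statement (c) removes compactness from [4, Theorem 4.7] for doubly qualified sums. Statement (d) says that, under $(\mathcal Q)$, the closure part of the Brézis–Haraux conclusion, quoted as [4, Theorem 4.6], implies the interior part.

The necessity of (a) comes from the following construction.

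**Theorem 3.2.** *If $X$ is not twin-free, there are strictly monotone, positively homogeneous homeomorphisms $A,B$ of $X$ onto $X^*$ such that $R(A+B)$ is dense and meagre in $X^*$.*

### 3.2. Escaping sequences and twins

The first step holds in every reflexive space. It begins with the Baire argument familiar from proofs of sum theorems, applied to both projections of the sum of the graphs.

**Proposition 3.3.** *Let $(A,B)$ be a doubly qualified pair of maximal monotone operators. Let $(x_n,a_n+b_n)$ be an escaping sequence for $A+B$, where $a_n\in Ax_n$ and $b_n\in Bx_n$. Then, along a subsequence,*
$$v_n:=x_n/\|x_n\|\quad\text{and}\quad u_n:=a_n/\|x_n\|$$
*are twins.*

**Proof.** Fix $f_0\in\operatorname{Int}(R(A)+R(B))$ and set
$$\Sigma_m:=\big\{(x-y,\ a+b-f_0)\ \big|\ a\in Ax,\ b\in By,\ \|x\|,\|y\|,\|a\|,\|b\|\le m\big\}.$$
The closed convex hulls of the first projections of the $\Sigma_m$ increase, and by $(\mathcal Q)$ they cover a neighbourhood of $0$. By Baire's theorem one of them has an interior point $z$. A later one also contains $-\varepsilon z$ for some $\varepsilon>0$, and so has $0$ in its interior. The same applies to the second projections.

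Fix $m$ and $\rho>0$ such that both hulls contain the ball of radius $\rho$ about $0$. Let $M$ bound the norms of both components on $\Sigma_m$. The function
$$s(v,u):=\sup\{\langle u,z\rangle+\langle z^*,v\rangle\mid(z,z^*)\in\Sigma_m\}$$
is sublinear and weakly lower semicontinuous, and
$$s(v,u)\ge\rho\|u\|-M\|v\|,\qquad s(v,u)\ge\rho\|v\|-M\|u\|.\tag{3.1}$$

Put $c_n=a_n+b_n$. For $a\in Ax$ and $b\in By$, adding $\langle a_n-a,x_n-x\rangle\ge0$ and $\langle b_n-b,x_n-y\rangle\ge0$ gives
$$\langle a_n,x-y\rangle+\langle a+b,x_n\rangle\le\langle c_n,x_n\rangle-\langle c_n,y\rangle+\langle a,x\rangle+\langle b,y\rangle .$$
Dividing by $\|x_n\|$, we obtain
$$s(v_n,u_n)\le\varepsilon_n:=|\langle c_n-f_0,v_n\rangle|+\frac{m\|c_n\|+2m^2}{\|x_n\|}.$$
Here $\varepsilon_n\to0$, because $(c_n)$ converges in norm and $v_n\rightharpoonup0$. By (3.1), $(u_n)$ is bounded. Any weak subsequential limit $u$ satisfies $\rho\|u\|\le s(0,u)\le0$, so $u_n\rightharpoonup0$.

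Pass to a subsequence for which $(v_n)$ is basic, with coefficient functionals bounded by $\kappa$. Pass to a further one for which $\kappa\sum\varepsilon_n\le\rho/2$. For finite sums $v=\sum\alpha_nv_n$ and $u=\sum\alpha_nu_n$ with $\alpha_n\ge0$, sublinearity gives
$$s(v,u)\le\sum\alpha_n\varepsilon_n\le\tfrac\rho2\|v\|.$$
Now (3.1) yields $\rho\|u\|\le(M+\rho/2)\|v\|$ and $\rho\|v\|\le2M\|u\|$. This is (2.1). □

The second step adapts the recession method of [2]. For closed convex sets, the link between compactness of normals, finite codimension and relative interior is studied in [6].

**Lemma 3.4.** *If a maximal monotone operator $C$ has no escaping sequence, then $R(C)$ is a Fredholm set.*

**Proof.** Let $\Gamma=\overline{R(C)}$, which is convex. For $f\in\Gamma$ set
$$N(f):=\{v\in X\mid\langle c-f,v\rangle\le0\ \text{ for all }c\in\Gamma\}.$$
Maximality gives
$$f\in Cx,\quad v\in N(f)\quad\Longrightarrow\quad f\in C(x+v).\tag{3.2}$$
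Fix $c_0\in Cx_0$. The cone $N(c_0)$ contains no weakly null sequence of unit vectors $v_n$, since $(x_0+nv_n,c_0)$ would be escaping.

Let $L$ be the closed subspace of those $v\in X$ that are constant on $\Gamma$. It lies in $N(c_0)$, so it is finite dimensional by (S2). Hence the closed affine hull $c_0+L^\perp$ of $\Gamma$ has finite codimension. Choose a closed complement $Y$ of $L$. Then $N(f)=L+(N(f)\cap Y)$, and $R(C)=C(Y)$ by (3.2).

*Step 1: some $f\in\Gamma$ satisfies $N(f)=L$.* Let $S$ be the weak closure of the set of unit vectors of $N(c_0)\cap Y$. It is a weakly compact subset of $N(c_0)\cap Y$, and $0\notin S$ by (S4). Each $v\in S$ lies outside $L$, so $\langle c-c_0,v\rangle<0$ for some $c\in\Gamma$. By compactness, finitely many points $c_1,\dots,c_k$ suffice for all $v\in S$.

Let $f$ be the mean of $c_0,\dots,c_k$. Suppose that $v$ is a unit vector of $N(f)\cap Y$. The numbers $\langle c_j-f,v\rangle$ are nonpositive with sum zero, so they all vanish. Thus $v\in S$ and $\langle c_j-c_0,v\rangle=0$ for all $j$, a contradiction.

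*Step 2: if $N(f)=L$, then $R(C)$ contains a neighbourhood of $f$ in $c_0+L^\perp$.* We claim that, for some $\delta>0$, the set
$$\{x\in Y\mid \|c-f\|<\delta\text{ for some }c\in Cx\}\tag{3.3}$$
is bounded. Otherwise there are $x_n\in Y$ and $c_n\in Cx_n$ with $c_n\to f$, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup v\in Y$. The sequence is not escaping, so $v\ne0$. For $c\in Cx$, divide $\langle c_n-c,x_n-x\rangle\ge0$ by $\|x_n\|$ and pass to the limit. This gives $v\in N(f)=L$, which is impossible.

By the claim and (M1), every $f'\in\Gamma$ with $\|f'-f\|<\delta$ belongs to $C(Y)$. It also satisfies $N(f')=L$, since otherwise (3.2) would put a ray in the set (3.3).

Let $g\in c_0+L^\perp$ with $\|g-f\|<\delta/2$, and let $f'$ be a point of $\Gamma$ nearest to $g$. Then $\|f'-f\|<\delta$. If $g\ne f'$, separate $\Gamma$ from the open ball of centre $g$ and radius $\|g-f'\|$. We obtain $v\in N(f')=L$ with $\langle g-f',v\rangle>0$, contrary to $g-f'\in L^\perp$. Hence $g=f'\in R(C)$.

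Steps 1 and 2 show that the relative interior of $\Gamma$ is nonempty. Each of its points satisfies $N(f)=L$, and so belongs to $R(C)$ by Step 2. □

### 3.3. Construction of the counterexample

We first make the twins orthogonal.

**Lemma 3.5.** *If $X$ is not twin-free, there are twins $(v_n)$, $(u_n)$, both basic, with $\langle u_n,v_m\rangle=0$ for all $n,m$.*

**Proof.** By (S1) we may start with basic twins. By (S3), summable perturbations are allowed if we discard finitely many terms.

The distance from a weakly null sequence to a fixed closed subspace of finite codimension tends to zero. We can therefore choose inductively an index $n_k$ and vectors $v_k'$, $u_k'$ within $2^{-k}$ of $v_{n_k}$, $u_{n_k}$ such that
$$\langle u_j',v_k'\rangle=\langle u_k',v_j'\rangle=0\qquad(j<k).$$
After relabelling and extracting again, we have $\langle u_n,v_m\rangle=0$ for $n\ne m$, and $d_n:=\langle u_n,v_n\rangle\to d$.

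Suppose that $d=0$. Extract so that $\sum|d_n|<\infty$. Let $v_n^*\in X^*$ be uniformly bounded extensions of the coefficient functionals of $(v_n)$. Replacing $u_n$ by $u_n-d_nv_n^*$ proves the lemma.

Suppose that $d\neq0$. We may assume $d_n/d\ge1/2$ for all $n$. For finitely supported $\alpha\ge0$,
$$\frac{|d|}2\|\alpha\|_2^2\le\Big|\Big\langle\sum\alpha_nu_n,\sum\alpha_nv_n\Big\rangle\Big|\le\gamma\Big\|\sum\alpha_nv_n\Big\|^2.\tag{3.4}$$
There are two cases.

In the first case, there are $k$ and $\varepsilon>0$ such that $\varepsilon\|\sum\alpha_nv_n\|\le\|\alpha\|_2$ for all such $\alpha$ supported beyond $k$. By (3.4) and (2.1), both $\|\sum\alpha_nv_n\|$ and $\|\sum\alpha_nu_n\|$ are then comparable to $\|\alpha\|_2$ for these $\alpha$. Hence $(v_{2n})_{n>k}$ and $(u_{2n+1})_{n>k}$ are the required twins.

In the second case, there are $\alpha^j\ge0$ with successive finite supports such that $\|\sum_n\alpha^j_nv_n\|=1$ and $\|\alpha^j\|_2\to0$. The blocks $\sum_n\alpha_n^jv_n$ and $\sum_n\alpha_n^ju_n$ are basic twins, by (2.1) and (S2). Blocks of different indices pair to zero, and the diagonal pairings $\sum_nd_n(\alpha_n^j)^2$ tend to zero. This brings us back to the case $d=0$. □

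**Proof of Theorem 3.2.** Use the norm of (M3) and the twins of Lemma 3.5. Let $P\subset X\times X^*$ be the set of pairs
$$w=(v,u)=\Big(\sum\alpha_nv_n,\ \sum\alpha_nu_n\Big),\qquad\alpha_n\ge0,$$
for which both series converge. Since the sequences are basic, $P$ is a closed convex cone. On $P$ we have $\gamma^{-1}\|v\|\le\|u\|\le\gamma\|v\|$ and $\alpha_n\le\kappa\|v\|$ for a constant $\kappa$. The function $\theta(w):=\frac12\sum2^{-n}\alpha_n^2$ is convex and continuous on $P$.

We deform the graph of $J$ in the directions of $P$. Put $\ell_n(y):=\langle u_n,y\rangle+\langle Jy,v_n\rangle$ and
$$G:=\big\{(y+v,\ Jy+u)\ \big|\ y\in X,\ (v,u)\in P,\ \alpha_n=2^n\ell_n(y)^+\text{ for all }n\big\}.$$
The set $G$ is a cone.

*Step 1: strict monotonicity.* For points $(x,x^*)$ and $(x',x'^*)$ of $G$, orthogonality gives
$$\langle x^*-x'^*,x-x'\rangle=\langle Jy-Jy',y-y'\rangle+\sum_n(\alpha_n-\alpha_n')\big(\ell_n(y)-\ell_n(y')\big).\tag{3.5}$$
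Every term on the right is nonnegative. If the left side vanishes, then $y=y'$, hence $\alpha=\alpha'$, and the two points coincide. So $G$ is the graph of an injective, strictly monotone, positively homogeneous map $A$. Moreover, each point of $G$ determines its $y$ and $w$.

*Step 2: $A$ is everywhere defined and onto.* Given $x\in X$, minimize over $P$ the continuous convex function
$$\Phi(w):=\tfrac12\|x-v\|^2-\langle u,x\rangle+\theta(w).$$
It satisfies
$$\Phi(w)-\Phi(0)\ge\tfrac12\|v\|^2-(1+\gamma)\|x\|\,\|v\|.$$
Thus $\Phi$ is coercive on $P$ and has a minimizer, for which
$$\|v\|\le2(1+\gamma)\|x\|.\tag{3.6}$$
Set $y=x-v$. Since $\langle u_n,x\rangle=\langle u_n,y\rangle$, the derivative of $\Phi$ with respect to $\alpha_n$ is $2^{-n}\alpha_n-\ell_n(y)$. At the minimizer it is nonnegative, and it vanishes if $\alpha_n>0$. Therefore $\alpha_n=2^n\ell_n(y)^+$, and $Ax=Jy+u$.

Given $x^*\in X^*$, minimize instead
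$$\tfrac12\|x^*-u\|^2-\langle x^*,v\rangle+\theta(w).$$
In the same way a minimizer exists, with $\|u\|\le2(1+\gamma)\|x^*\|$. For $y=J^{-1}(x^*-u)$, the derivative with respect to $\alpha_n$ is again $2^{-n}\alpha_n-\ell_n(y)$. Hence $A(y+v)=x^*$. These estimates also show that $A$ and $A^{-1}$ are bounded on bounded sets.

*Step 3: continuity.* Let $x^k\to x$, and let $y^k,v^k,u^k$ and $y,v,u$ be the associated vectors. Since $(Ax^k)$ is bounded, (3.5) and (M3) give $y^k\to y$. Hence $Jy^k\to Jy$, $v^k\to v$, and each coefficient converges.

For fixed $m$, the parts of $u^k$ with indices $n\le m$ therefore converge to that of $u$, and the tails of $v^k$ converge to the tail of $v$. The tails have nonnegative coefficients, so (2.1) gives
$$\limsup_k\|u^k-u\|\le2\gamma\Big\|\sum_{n>m}\alpha_nv_n\Big\|.$$
Letting $m\to\infty$ shows that $Ax^k\to Ax$. Exchanging the roles of the two coordinates proves that $A^{-1}$ is continuous.

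*Step 4: the range of the sum.* Put $K_0=2\kappa(1+\gamma)$. By orthogonality and (3.6),
$$\langle u_n,x\rangle+\langle Ax,v_n\rangle=\ell_n(y)\le2^{-n}\alpha_n\le2^{-n}K_0\|x\|.$$
Let $B$ be the map constructed in the same way from the twins $(v_n)$, $(-u_n)$. Adding its inequality to the one for $A$ gives
$$\langle Ax+Bx,v_n\rangle\le2^{1-n}K_0\|x\|.$$
Thus $R(A+B)$ is contained in the union of the closed sets
$$E_m:=\{f\in X^*\mid\langle f,v_n\rangle\le m2^{-n}\text{ for all }n\}.$$
If $E_m$ contained a ball of centre $f$ and radius $\delta>0$, then $\langle f,v_n\rangle+\delta\|v_n\|\le m2^{-n}$ for all $n$. This is impossible for a seminormalized weakly null sequence. So $R(A+B)$ is meagre.

Finally, $C=A+B$ is maximal monotone, strictly monotone and positively homogeneous. For $v\neq0$ we have $\langle C(tv),v\rangle=t\langle Cv,v\rangle\to\infty$ as $t\to\infty$. Therefore
$$f_\infty^C(v)=+\infty\qquad(v\ne0).\tag{3.7}$$
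Since $\overline{R(C)}$ is convex, it equals $X^*$. □

### 3.4. Proof of Theorem 3.1

(a)⇒(b). The sum is maximal by (M2) and has no escaping sequence by Proposition 3.3. Apply Lemma 3.4.

(b)⇒(c). The inequality in (1.3) means that $0\in\Gamma:=\overline{R(C)}$. Suppose that $0$ is outside the nonempty relative interior of $\Gamma$. Separation gives $v$ that is nonpositive on $\Gamma$ and negative somewhere on it. Then $f_\infty^C(v)=0<f^C_\infty(-v)$, contradicting (1.3). Hence $0\in R(C)$.

(b)⇒(d). One inclusion is clear. For the other we may assume $(\mathcal Q^*)$. The equality of recession functions gives $R(A)+R(B)\subset\overline{R(A+B)}$, and by (b) the interior of the latter set lies in $R(A+B)$.

(c)⇒(e) and (d)⇒(e). Maps $A,B$ as in (e) are maximal monotone and doubly qualified. The argument for (3.7) applies to each of $A$, $B$ and $A+B$. So (d) gives surjectivity directly, and (c) gives it when applied to $(A,B-f)$ for each $f\in X^*$.

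(e)⇒(a) follows from Theorem 3.2. □

## 4. Applications

### 4.1. Classical spaces

Two Banach spaces are *totally incomparable* if they have no isomorphic closed infinite dimensional subspaces.

**Corollary 4.1.** *If $X$ is twin-free, then $X$ and $X^*$ are totally incomparable. The converse holds if $X$ has an unconditional basis.*

**Proof.** An isomorphism between infinite dimensional subspaces of $X$ and $X^*$ sends a normalized weakly null sequence to a twin of it. Conversely, if $X$ has an unconditional basis, so does $X^*$. By (S1), any twins may then be taken unconditional. Inequalities (2.1) extend to signed coefficients with another constant, so the closed spans are isomorphic. □

Consequently, the statements of Theorem 3.1 hold in $\ell^p$ for $p\ne2$. They fail in every infinite dimensional Hilbert space and in $\ell^p\times\ell^{p'}$. They also fail in $L^p[0,1]$, since this space and its dual both contain $\ell^2$.

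The Sobolev–Slobodeckij space $W^{s,p}(\mathbb R^d)$, $s>0$, is isomorphic to $L^p[0,1]$ when $s$ is an integer and to $\ell^p$ otherwise [16]. The statements therefore hold in it exactly when $p\ne2$ and $s$ is not an integer.

**Remark 4.2.** We do not know whether total incomparability of $X$ and $X^*$ implies twin-freeness for every reflexive space.

### 4.2. Hammerstein equations

The second equation in (1.2) is of Hammerstein type. Let $F:X\to X^*$ and $K:X^*\to X$ be everywhere defined, monotone and hemicontinuous. Then
$$R(I+KF)=R(F^{-1}+K).$$
The pair $(F^{-1},K)$ is doubly qualified on $X^*$, because $F^{-1}$ is onto and $K$ is everywhere defined.

**Corollary 4.3.** *The range of $I+KF$ is a Fredholm set for all such $F$ and $K$ if and only if $X$ is twin-free.*

**Proof.** Apply Theorem 3.1 to $X^*$. For necessity, take $F=A^{-1}$ and $K=B$, where $A,B$ are given by Theorem 3.2 on $X^*$. □

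Proposition 3.3 is also useful in spaces that have twins. Let $\mu$ be a $\sigma$-finite measure. Call a bounded linear map $K:L^{p'}(\mu)\to L^p(\mu)$ *compact in measure* if it sends weakly null sequences to sequences that tend to zero in measure on every set of finite measure. For counting measure, every bounded $K$ has this property.

An integral operator also has it whenever the modulus of its kernel $k$ defines a bounded operator from $L^{p'}$ to $L^p$. To see this, let $\mu(E)<\infty$. Truncate $k(s,t)$ to bounded kernels $k_j$ whose supports in $t$ have finite measure and increase to the whole space. The truncated operators send weakly null sequences to null sequences of $L^1(E)$, by dominated convergence. As maps into $L^1(E)$, they differ from $K$ in norm by at most $\|\int_E|k-k_j|(s,\cdot)\,d\mu(s)\|_p$, which tends to zero.

For $p>2$, this covers convolution on $\mathbb R^d$ with any kernel in $L^{p/2}$, although nonzero convolutions are not compact.

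**Theorem 4.4.** *Let $p\neq2$, and let $K:L^{p'}(\mu)\to L^p(\mu)$ be bounded, linear, monotone and compact in measure.*

(i) *For every monotone hemicontinuous $F:L^p(\mu)\to L^{p'}(\mu)$, the range of $I+KF$ is a Fredholm set.*

(ii) *The map $I+KF$ is bijective for every such $F$ if and only if*
$$\langle y,Ky\rangle=0\ \Longrightarrow\ Ky=0.\tag{4.1}$$

**Proof.** (i) Suppose that $F^{-1}+K$ has an escaping sequence. Proposition 3.3 gives twins $(v_n)\subset L^{p'}$ and $(u_n)\subset L^p$ with $\|u_n+Kv_n\|_p\to0$. Since $K$ is compact in measure, we may assume that $u_n\to0$ almost everywhere.

The closed span of $(v_n)$ embeds in $L^{p'}[0,1]$, which has an unconditional basis. By (S1) we may take $(v_n)$ unconditional. The type and cotype inequalities of $L^{p'}$ [1] then give, along every subsequence,
$$c\,m^{1/\max(2,p')}\le\|v_1+\dots+v_m\|_{p'}\le c'\,m^{1/\min(2,p')}$$
with constants $c,c'>0$.

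By the Brézis–Lieb lemma [10], $\|g+u_n\|_p^p-\|u_n\|_p^p\to\|g\|_p^p$ for every $g\in L^p$. An inductive extraction therefore gives
$$\|u_1+\dots+u_m\|_p^p=\sum_{n\le m}\|u_n\|_p^p+O(1).$$
So these sums have norm of order $m^{1/p}$. Since $p\ne2$, the exponent $1/p$ lies outside the closed interval with endpoints $1/2$ and $1/p'$. This contradicts (2.1), and Lemma 3.4 proves (i).

(ii) Assume (4.1). Suppose that $y\in L^{p'}$ is bounded above on $R(I+KF)$, and put $e=K^*y$. Then $\langle y,x\rangle+\langle Fx,e\rangle$ is bounded above in $x$. Take $x=te$ with $t\to\infty$. Since $\langle F(te),e\rangle\ge\langle F0,e\rangle$, we get $\langle y,Ky\rangle=\langle y,e\rangle\le0$.

Monotonicity of $K$ now gives $\langle y,Ky\rangle=0$ and $(K+K^*)y=0$. By (4.1), $e=0$. Thus $\langle y,x\rangle$ is bounded above in $x$, and $y=0$. The range is therefore dense, and by (i) it is the whole space.

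If $x+KFx=x'+KFx'$, put $z=Fx-Fx'$. Then
$$0\le\langle z,x-x'\rangle=-\langle z,Kz\rangle\le0.$$
By (4.1), $Kz=0$, so $x=x'$.

Conversely, suppose that $\langle y,Ky\rangle=0$ and $e:=Ky\ne0$. Choose $\varphi\in L^{p'}$ with $\langle\varphi,e\rangle=1$. The map $Fx:=\langle y,x\rangle\varphi-\langle\varphi,x\rangle y$ is skew, hence monotone. Since $Fe=-y$, we have $(I+KF)e=0$, and $I+KF$ is not injective. □

**Remark 4.5.** The existence theorems known to us for these equations use angle-boundedness, conditions of Brézis–Haraux type, coercivity or compactness; see [8, 11, 15]. They already cover scalar superposition operators $F$, which are gradients. The gain in Theorem 4.4 concerns systems and nonlocal $F$.

The exponent $2$ must be excluded. Following [5, Example 5.5], let
$$Sx=(-x_2,x_1,-x_4,x_3,\dots),\qquad Tx=(x_n/n)_n,\qquad K=S+T.$$
This $K$ satisfies (4.1). On $\ell^2$, the choice $F=S$ gives $I+KF=TS$, which has dense range and is not onto.

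For $p>2$, the same matrix maps $\ell^{p'}$ into $\ell^p$ and is not compact. It also fails the Brézis–Haraux condition by [5, Proposition 5.1], since $\langle e_n,Ke_n\rangle=1/n$ while $\|Ke_n\|\ge1$. Nevertheless, $I+KF$ is bijective for every monotone hemicontinuous $F:\ell^p\to\ell^{p'}$.

### 4.3. Operators that admit a doubly qualified splitting

The next result limits what can be gained by choosing the splitting before dualizing.

**Corollary 4.6.** *Let $X$ be infinite dimensional and let $C$ be maximal monotone. If $X$ is twin-free, then $C$ is the sum of a doubly qualified pair of maximal monotone operators if and only if $R(C)$ is a Fredholm set. If $X$ is a Hilbert space, then $C$ is always such a sum.*

**Proof.** Necessity in the first assertion is Theorem 3.1. For a bounded skew operator $S$, the operators $C-S$ and $S$ are maximal monotone and satisfy $(\mathcal Q)$. Moreover,
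$$R(C-S)+R(S)=R(C)+R(S).$$
In an infinite dimensional Hilbert space we can take $S$ onto.

If $R(C)$ is a Fredholm set, choose independent $\varphi_1,\dots,\varphi_{2k}\in X^*$ whose span contains a complement of the subspace parallel to its closed affine hull. The skew operator
$$Sx=\sum_{j\le k}\big(\langle\varphi_{2j},x\rangle\varphi_{2j-1}-\langle\varphi_{2j-1},x\rangle\varphi_{2j}\big)$$
has this span as its range. Hence $R(C)+R(S)$ has an interior point. □

### 4.4. The role of the two qualification conditions

Define $\Lambda:\ell^p\to\ell^{p'}$ by $\Lambda x=(2^{-n}x_n)_n$. This operator is monotone and compact, and its range is dense and proper.

*Condition $(\mathcal Q^*)$ cannot be replaced by density of $R(A)+R(B)$.* It suffices to take $A=B=\Lambda$.

*Condition $(\mathcal Q)$ cannot be replaced by maximality of $A+B$.* Work on $X=\ell^p\times\mathbb R$, which is isomorphic to $\ell^p$. Let $j(x)=\frac12\|x\|_p^2$ and $J=\nabla j$. Writing $N$ for normal cones, set
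$$A(x,t)=\big(\Lambda x+tJx,\,-j(x)\big)+N_{\{t\ge0\}}(x,t),\qquad B=N_{\{t=0\}}.$$
The map $(x,t)\mapsto(tJx,-j(x))$ is monotone on $\{t\ge0\}$. Indeed, its monotonicity product at $(x,t)$ and $(x',t')$ equals
$$t\big[j(x')-j(x)-\langle Jx,x'-x\rangle\big]+t'\big[j(x)-j(x')-\langle Jx',x-x'\rangle\big]\ge0.$$
By (M2), the operators $A$, $B$ and $A+B=(\Lambda,0)+B$ are maximal monotone. Taking $t=1$ and using the surjectivity of the coercive monotone map $\Lambda+J$, we find $R(A)+R(B)=X^*$. Yet $R(A+B)=R(\Lambda)\times\mathbb R$ is dense and proper.

In both examples, subtracting from $B$ a vector outside $R(A+B)$ gives a maximal monotone sum that satisfies (1.3) and has no zero.
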